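# The more you test, the more you find, whatever the noise: Exact P-values follow the Gaussian law of enrichment up to a limit set by the sample size

Claude

*Autonomous unpublished manuscript*

**Significance.** A large screen is usually judged by its few smallest P-values. The argument that these are real findings uses the normal distribution far into its tail, where actual data need not follow it. We prove that for Fisher's randomization test the conclusion holds for arbitrary noise, at the rate predicted by normal theory. We also find the number of tests at which the guaranteed benefit of further testing ends.

**Abstract.** For Gaussian statistics, the smallest of $k$ P-values become enriched with genuine signals as $k$ grows. We determine how much of this effect survives in a sample of $N$ pairs with arbitrary noise. First, we prove a finite-sample inequality that bounds Fisher's exact P-value under an alternative by a coupled Gaussian P-value. It holds at every significance level and requires no moments. Second, for weak effects we find the sharp worst-case threshold on the proportion of genuine signals, for all growth rates of $k$ below $2^N$. The threshold is the Gaussian one when $\ln k=o(N)$. Beyond that range, the guaranteed enrichment peaks near $k=1.256^N$ and then declines, with coin-flip noise being least favorable. Third, when $\ln k=o(N)$, the Gaussian threshold holds under arbitrary dependence among tests, with $k$ replaced by an effective number of tests. The main tool is a new inequality for sums of random signs: from any starting level, their tails decay at least as fast as the normal tail, up to an absolute factor.

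---

High-throughput studies test many features and carry a short list of top hits forward to replication. Vsevolozhskaya et al. [1] gave a formal basis to this practice and to Rothman's objection to penalties for multiplicity [2]. They showed that the expected proportion of genuine signals (EPGS) among top hits tends to one as the number of tests grows. For normal statistics this remains so when the rate of genuine signals falls like $1/\ln k$. They left open how fast that rate may fall.

Their argument evaluates power at significance levels near $1/k$. As $k$ grows, it thus relies on a part of the distribution that the central limit theorem does not describe. Normal calibration of $t$ statistics is accurate for $\ln k=o(N^{1/3})$, and bootstrap calibration for $\ln k=o(N^{1/2})$ [3]. The corresponding expansions of power use four or more moments and stop at $\ln k=O(N^{1/2})$ [4]. Randomization tests are valid at every level, but the usual theory of their power concerns fixed levels [5] or effects strong enough to be detected with high probability [6, 7]. Enrichment occurs where every individual test has almost no power, and it is governed by the ratio of two very small probabilities.

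Here we bound this ratio without approximating either probability. To see the idea, imagine removing the true effect from a data set and computing an exact P-value from the noise alone. Its normal score is exactly Gaussian, whatever the noise. Now restore the effect. In a Gaussian test, the score would move by the noncentrality parameter. We show that the score of Fisher's test moves essentially at least as far, for every data set.

## Results

Test $i$ is based on observations $x_{in}=\theta_i+\xi_{in}$, $n=1,\dots,N$. It is null if $\theta_i=0$ and genuine if $\theta_i>0$. The noise is

$$\xi_{in}=a_{in}W_{in},$$

where $W_{i1},\dots,W_{iN}$ are independent fair signs and $a_{i1},\dots,a_{iN}$ are arbitrary numbers, not all zero. Any independent symmetric noise has this form after conditioning on its magnitudes.

The model covers differences within matched or randomized pairs. It also covers $N$ cases and $N$ controls whose distributions differ by a shift: after arbitrary pairing, the differences are symmetric about that shift, however skewed the measurements are. The standardized effect and the noncentrality are

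$$\delta_i=\theta_i/\sigma_i,\qquad \mu_i=\sqrt N\,\delta_i,\qquad\text{where }\sigma_i^2=N^{-1}\textstyle\sum_n a_{in}^2 .$$

With $V$ a new vector of fair signs, Fisher's one-sided P-value [8] is

$$p(x)=\Pr\Big\{\sum V_nx_n>\sum x_n\Big\}+U\,\Pr\Big\{\sum V_nx_n=\sum x_n\Big\}.$$

Unless stated otherwise, $U$ is an independent uniform variable, which makes null P-values exactly uniform. Setting $U=1$ gives the ordinary P-value. We write $\bar\Phi=1-\Phi$ for the normal tail and $z_\alpha=\bar\Phi^{-1}(\alpha)$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For any $N$, any nonzero $\xi\in\mathbb R^N$, any $U\in(0,1]$ and any $\theta\ge0$, let $Z=\bar\Phi^{-1}(p(\xi))$. Then*

$$p(\xi+\theta)\le C\,\bar\Phi\!\left(\frac{Z+\mu}{1+\delta}\right).\tag{1}$$

*In the model above $Z$ is standard normal, so for every $\alpha\in(0,1)$,*

$$\Pr(p\le C\alpha)\ge\bar\Phi\big((1+\delta)z_\alpha-\mu\big).$$

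The Gaussian test has P-value $\bar\Phi(Z+\mu)$ and power $\bar\Phi(z_\alpha-\mu)$. For the small standardized effects typical of association studies, the factor $1+\delta$ is close to one.

Eq. 1 transfers Gaussian calculations of EPGS to arbitrary noise. As in ref. 1, let $\mathrm{EFDR}=1-\mathrm{EPGS}$ for the $u$ smallest P-values. Let $\mathrm{EFDR}_G$ be its value for independent Gaussian tests with the same noncentralities.

**Corollary.** *For any $k$ independent tests with all $\delta_i\le\delta$, and any $u<k$,*

$$\mathrm{EFDR}\le 2C\,k^{2\delta}\,\mathrm{EFDR}_G^{\,1/(1+\delta)^2}.\tag{2}$$

*If $\delta\ln k\le1$, then $\mathrm{EFDR}\le 2e^4C\,(\mathrm{EFDR}_G+1/k)$.*

Theorem 1 rests on the following inequality, proved in Section S1 of *SI Text*.

**Proposition.** *There is an absolute constant $C_0$ such that, for $X=\sum a_nW_n$ with $\sum a_n^2=1$, all real $t,y$ and all $s>0$,*

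$$\Pr(X>t)\le\bar\Phi(y)\quad\Longrightarrow\quad\Pr(X\ge t+s)\le C_0\,\bar\Phi(y+s).\tag{3}$$

Two earlier results are closest to Eq. 3. The case $t=y=0$ is the inequality conjectured by Eaton and proved by Pinelis [9], whose best constant is given in ref. 10. It bounds a P-value in terms of the observed statistic. It does not give Gaussian power at small levels, because that statistic may have much lighter tails than a normal variable.

Devroye and Lugosi [11] showed that a tail probability $\alpha$ is halved within a distance $O(1/\sqrt{\ln(1/\alpha)})$, and Keller and Klein [12] refined this bound. Their results give the rate of decay up to an unspecified factor in the exponent. Eq. 3 gives the normal tail itself, which is what a comparison of P-values requires.

We next ask how rare genuine signals may be. Define $m\in(0,1)$ by

$$\frac{\ln k}{N}=r(m),\qquad r(m)=\frac{1+m}2\ln(1+m)+\frac{1-m}2\ln(1-m),$$

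and put

$$\Delta=N\delta\,(1-m^2)\operatorname{artanh}m.\tag{4}$$

**Theorem 2.** *Let $N,k\to\infty$ with $\limsup N^{-1}\ln k<\ln2$. Let $\mu=\sqrt N\delta$ be bounded away from zero and be $o(\sqrt{\ln k})$. Suppose that the tests are independent and that a proportion $h$ of them is genuine. Fix $\varepsilon>0$.*

*(a) Suppose that all genuine tests have $\delta_i\ge\delta$ and that $\ln(u/h)\le(1-\varepsilon)\Delta$. Then, for any noise, the probability that all of the $u$ smallest P-values are genuine tends to one.*

*(b) Suppose that all $a_{in}=1$, that all genuine tests have $\delta_i=\delta$, and that $\ln(1/h)\ge(1+\varepsilon)\Delta$. Then, for fixed $u$, the probability that none of the $u$ smallest P-values is genuine tends to one.*

When $\ln k=o(N)$, Eq. 4 gives $\Delta\sim\mu\sqrt{2\ln k}$, so the critical rate of genuine signals is

$$h=\exp\{-(1+o(1))\,\mu\sqrt{2\ln k}\}.$$

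For fixed $\mu$, the rate may fall like any power of $1/\ln k$, but not like a power of $1/k$. For Gaussian tests this threshold is an elementary calculation. Theorem 2 shows that no noise distribution makes it worse.

When $\ln k$ is comparable to $N$, the Gaussian prediction fails (Table 1). For given $N$ and $\delta$, the gain $\Delta$ is largest when $2m\operatorname{artanh}m=1$, which corresponds to $k^{1/N}\approx1.256$. It returns to zero as $k^{1/N}$ approaches 2.

**Table 1.** Guaranteed and Gaussian enrichment on the logarithmic scale, in units of $N\delta$.

| $m$ | $N^{-1}\ln k$ | Guaranteed, Eq. 4 | Gaussian |
|---|---|---|---|
| 0.100 | 0.005 | 0.099 | 0.100 |
| 0.300 | 0.046 | 0.282 | 0.302 |
| 0.500 | 0.131 | 0.412 | 0.511 |
| 0.648 | 0.228 | 0.448 | 0.675 |
| 0.900 | 0.495 | 0.280 | 0.995 |
| 0.990 | 0.662 | 0.053 | 1.150 |

Some limit of this kind applies to every exact test. Suppose that a P-value is uniform under every null in our model. Let the tests be independent, each genuine with probability $h$, and let genuine data be normal with mean $\delta$ and variance one. Then, for all $u<k$ (Section S3),

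$$\frac{\mathrm{EPGS}}{1-\mathrm{EPGS}}\le\frac h{1-h}\,\{2\Phi(\delta)\}^N\le\frac h{1-h}\,e^{0.8N\delta}.\tag{5}$$

Thus EPGS cannot tend to one at a fixed sample size. Chi [13] found a related limit for $t$ and $F$ tests.

Finally, we drop independence among tests. Let $\xi_{in}=a_{in}W_n$, where $(a_{in})$ is any real matrix with nonzero rows and all tests share the signs. After conditioning, this covers independent pairs whose $k$-dimensional noise vectors have any centrally symmetric distributions. Following ref. 1, we measure multiplicity by an effective number of tests. We call it $e^L$ and define it through the smallest P-value that the noise alone would produce.

**Theorem 3.** *Use ordinary P-values. Let each test be genuine with probability $h$, independently of the other tests and of the noise, and let genuine tests have $\mu_i\ge\mu$. Suppose that $\ln k=o(N)$, that $L\to\infty$, and that*

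$$\Pr\{\min_i p(\xi_i)\le e^{-L}\}\to1 .$$

*Let $\mu\le\sqrt{2L}$ be bounded away from zero. If, for a fixed $\varepsilon>0$,*

$$\ln(u/h)\le(1-\varepsilon)\big(\mu\sqrt{2L}-\mu^2/2\big),\tag{6}$$

*then the probability that all of the $u$ smallest P-values are genuine tends to one.*

For weak effects, Eq. 6 is the threshold of Theorem 2 for $e^L$ independent tests. No other feature of the joint distribution enters.

## Discussion

Enrichment of top hits is not an artifact of the Gaussian model. An investigator who ranks features by Fisher's P-value has exact validity and, while $\ln k=o(N)$, the Gaussian threshold for enrichment. Heavy tails, discreteness and differences in shape between features do not worsen that threshold. Outliers enter the guarantee only through $\sigma_i$.

The recommendation to test more does have a limit, and the limit is exponential in the sample size. It is far out of reach with thousands of subjects. It may be relevant to molecular studies with a few dozen pairs, since $1.256^{40}$ is about $9{,}000$. The decline beyond the peak concerns the worst case, and it need not occur for a particular noise distribution.

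We have not computed the constant in Theorem 1, and the value produced by our proof would be too large for numerical use. Our results also rely on additive effects and on the symmetry supplied by pairing or randomization. They do not cover the skewed one-sample problem of refs. 3 and 4, or unbalanced case-control designs analyzed without pairing.

## SI Text

Section S1 proves the Proposition. Section S2 derives Theorem 1 and its Corollary. Section S3 proves Theorem 2 and Eq. 5, and Section S4 proves Theorem 3. We use three classical results.

* **Berry–Esseen** [14]. Let a sum of independent centered variables have variance $v^2$, and let their third absolute moments add up to $B$. Its distribution function is within $O(B/v^3)$ of that of $N(0,v^2)$, with an absolute constant.
* **Hoeffding** [15]. For independent signs, fair or not, and $t>0$, we have $\Pr\{\sum b_n(W_n-EW_n)\ge t\}\le\exp\{-t^2/(2\sum b_n^2)\}$.
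* **Hypercontractivity** [16]. Call fair sign vectors $W,W'$ *$\rho$-correlated* if the pairs $(W_n,W_n')$ are independent and $EW_nW_n'=\rho$. For a set $A$, let $f(w)=\Pr(W'\in A\mid W=w)$. Then, for $\tau>0$,

$$E f(W)^{1+\tau}\le\Pr(A)^{(1+\tau)/(1+\rho^2\tau)}.\tag{S1}$$

We also use standard facts about the Mills ratio $R=\bar\Phi/\phi$. For $x>0$, $R(x)$ decreases, $xR(x)$ increases, and $x\le1/R(x)\le x+1/x$.

### S1. Local decay of sums of random signs

Assume $a_n\ge0$. Let $q(z)$ be the midpoint of the interval of numbers $t$ with $\Pr(X>t)\le\bar\Phi(z)\le\Pr(X\ge t)$. The function $q$ is odd and nondecreasing, and

$$\Pr(X\ge t)<\bar\Phi(z)\Rightarrow q(z)<t,\qquad \Pr(X\ge t)>\bar\Phi(z)\Rightarrow q(z)\ge t.\tag{S2}$$

Put $g(z)=z-q(z)$. We will show that, for an absolute constant $C_1$,

$$g(y)\le g(z)+C_1/z\qquad(z>0,\ |y|\le z).\tag{S3}$$

Chebyshev's inequality gives $|q(z)|\le\bar\Phi(|z|)^{-1/2}$. Hence Eq. S3 holds for $z$ below any fixed absolute constant.

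For larger $z$, we use Cramér's exponential tilting as long as the tilted sum is nearly normal. Once it is not, the quantiles lag behind the normal ones by a fixed proportion, and Eq. S1 applies with room to spare. The use of hypercontractivity for local tail bounds goes back to refs. 17 and 11.

Let $\psi(\lambda)=\sum\ln\cosh(\lambda a_n)$, $I=\lambda\psi'-\psi$ and $\zeta=\sqrt{2I}$. Under the measure $\Pr_\lambda$ with density $e^{\lambda X-\psi}$, the signs are independent with means $\tanh(\lambda a_n)$. Define

$$D(\lambda)=1-\psi''(\lambda)=\sum a_n^2\tanh^2(\lambda a_n),\qquad \beta(\lambda)=\frac1\lambda\sum a_n^2\tanh(\lambda a_n),$$

with $\beta(0)=\sum a_n^3$. Both $D$ and $\lambda\beta$ increase from 0 to 1, both $D/\lambda^2$ and $\beta$ decrease, and $D\le\lambda\beta\le\sqrt D$. From $\zeta^2=2\int_0^\lambda b\{1-D(b)\}\,db$ we obtain

$$\lambda^2(1-D)\le\zeta^2\le\lambda^2(1-D/2).\tag{S4}$$

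**Step 1: locating the quantiles.** We claim that there is an absolute $K\ge2$ such that

$$(1+\lambda)\beta(\lambda)\le1/K\quad\Longrightarrow\quad|q(\zeta(\lambda))-\psi'(\lambda)|\le K\beta(\lambda).\tag{S5}$$

Suppose $(1+\lambda)\beta\le1/2$. Under $\Pr_\lambda$, the variable $Y=X-\psi'$ is centered, with variance $v^2=1-D\ge1/2$. Its summands have total third absolute moment at most $2\sum a_n^3\operatorname{sech}^2(\lambda a_n)\le2\beta$, because $b\operatorname{sech}^2b\le\tanh b$.

For $|x|\le1/(1+\lambda)$, the function $t\mapsto e^{-\lambda t}1\{t\ge x\}$ has total variation at most $2e$. The Berry–Esseen bound therefore gives

$$\Pr(X\ge\psi'+x)=e^{-I}E_\lambda[e^{-\lambda Y};Y\ge x]=e^{-I}\{J(x)+O(\beta)\},$$

where $J(x)=\int_x^\infty e^{-\lambda t}v^{-1}\phi(t/v)\,dt$.

We have $J(0)=\phi(0)R(\lambda v)$ and $\bar\Phi(\zeta)=e^{-I}\phi(0)R(\zeta)$. By Eq. S4, $\lambda v\le\zeta\le\lambda$, so

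$$0\le R(\lambda v)-R(\zeta)\le(1/v-1)R(\lambda)=O(\beta).$$

Consequently,

$$e^I\{\Pr(X\ge\psi'+x)-\bar\Phi(\zeta)\}=J(x)-J(0)+O(\beta).$$

On the stated interval, $-J'\ge e^{-1}\phi(\sqrt2)$. For a large absolute $K$, the right side is thus negative at $x=K\beta$ and positive at $x=-K\beta$. Both points lie in the interval under the hypothesis of Eq. S5. The claim follows from Eq. S2.

**Step 2: the nearly normal range.** Define $\lambda_*$ by $\lambda_*\beta(\lambda_*)=1/(3K)$, and put $z_*=\zeta(\lambda_*)$. We prove Eq. S3 for $z=\zeta(\lambda)$ with $\lambda\le\lambda_*$. Since $z\le\lambda$, we may assume $\lambda\ge128K$.

For $0\le b\le\lambda$ we have $b\beta(b)\le1/(3K)$. Also $\beta(b)\le\sum a_n^3\le2\lambda\beta(\lambda)\le2/(3K)$, because $a\le2\tanh a$ on $[0,1]$. So Eq. S5 applies at $b$ and gives

$$|g(\zeta(b))-H(b)|\le K\beta(b),\qquad H=\zeta-\psi'.$$

Here $H(0)=0$ and, by Eq. S4,

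$$H'(b)=\psi''(b)\{b/\zeta(b)-1\}\ge D(b)/8.$$

Write $|y|=\zeta(b)$. Since $g$ is odd and $H\ge0$,

$$g(y)-g(z)\le K\beta(b)+K/\lambda-\{H(\lambda)-H(b)\}.$$

If $b\ge\lambda/2$, then $\beta(b)\le2/\lambda$. If $b<\lambda/2$, splitting the coefficients at $1/\lambda$ gives $\beta(b)\le\sum a_n^3\le1/\lambda+2D(\lambda)$, while

$$H(\lambda)-H(b)\ge\lambda D(\lambda/2)/16\ge\lambda D(\lambda)/64\ge2KD(\lambda).$$

In both cases $g(y)-g(z)\le3K/\lambda\le3K/z$.

**Step 3: the remaining range.** Let $z\ge z_1=\max(z_*,z_0)$, where $z_0$ is a sufficiently large absolute constant. Eq. S4 gives $\lambda_*^2\le2z^2$. For $b\le z$ it follows that

$$D(b)\ge D(\lambda_*)\min(1,b^2/\lambda_*^2)\ge b^2/(18K^2z^2).$$

Therefore

$$\psi(z)=\frac{z^2}2-\int_0^z(z-b)D(b)\,db\le z^2\Big(\frac12-\frac1{216K^2}\Big).$$

Chernoff's bound $\bar\Phi(z)\le e^{\psi(z)-zq(z)}$ now yields

$$q(z)\le(1-4\gamma)z,\qquad\gamma=1/(1000K^2).\tag{S6}$$

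Let $M=6/\gamma^2$ and $\rho=1-(1+2\gamma)M/z^2$, and take $\rho$-correlated $W,W'$. Define

$$A=\{X\ge q(z)\},\qquad B=\{X\ge q(z)-(1-\gamma)M/z\}.$$

Given any value of $W'$ in $A$, the variable $X(W)$ has mean $\rho X(W')\ge q(z)-(1-2\gamma)M/z$, by Eq. S6. Its variance is $1-\rho^2\le3M/z^2$. By Chebyshev's inequality, $W\in B$ with conditional probability at least $1/2$. Hölder's inequality and Eq. S1 with $\tau=\gamma$ give

$$\tfrac12\Pr(A)\le\Pr(A)^{1/(1+\rho^2\gamma)}\Pr(B)^{\gamma/(1+\gamma)}.$$

We solve for $\Pr(B)$ and use $\Pr(A)\ge\bar\Phi(z)$ and $\bar\Phi(z)\le e^{-z^2/2}$. For large $z_0$,

$$\ln\frac{\Pr(B)}{\bar\Phi(z)}\ge\frac{1+2\gamma}{1+\gamma}M-\Big(1+\frac1\gamma\Big)\ln2-O\Big(\frac{M^2}{z^2}\Big)>M+1\ge\ln\frac{\bar\Phi(z-M/z)}{\bar\Phi(z)}.$$

By Eq. S2, $q(z)-q(z-M/z)\le(1-\gamma)M/z$. We iterate this bound downward from $z$, using monotonicity of $q$ for the last incomplete step. The result is

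$$g(y)-g(z)\le M/y-\gamma(z-y)\qquad(z_1\le y\le z).$$

For general $|y|\le z$, put $y_1=\max(|y|,z_1)$. Then $g(y)\le g(y_1)+O(1/y_1)$. If $|y|\le z_1$, this is the case of Eq. S3 already proved. Otherwise it holds because $g$ is odd and $g(y_1)\ge0$ by Eq. S6. Thus, for an absolute $C_2$,

$$g(y)-g(z)\le C_2/y_1-\gamma(z-y_1).$$

If $z\le2y_1$, the right side is at most $2C_2/z$. Otherwise it is at most $C_2-\gamma z/2\le C_2^2/(2\gamma z)$. This proves Eq. S3.

**Step 4: returning to probabilities.** Eq. S3 extends to $y<-z$, since then $g(y)-g(z)=g(-z)-g(|y|)\le C_1/|y|$. Hence

$$q(z)\le q(y)+z-y+C_1/z\qquad(z>0,\ y\le z).$$

Suppose $\Pr(X>t)\le\bar\Phi(y)$. By Eq. S2, $q(y')\le t$ for all $y'<y$. Let $x=y+s$. If $x\le\sqrt{6C_1}$, Eq. 3 is trivial for large $C_0$. Otherwise put $z=x-3C_1/x\ge x/2$.

If $z<y$, then $q(z)\le t$. If $z\ge y$, letting $y'\uparrow y$ gives $q(z)\le t+z-y+C_1/z<t+s$. In either case,

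$$\Pr(X\ge t+s)\le\Pr(X>q(z))\le\bar\Phi(x-3C_1/x)\le C_0\bar\Phi(x).\qquad∎$$

### S2. Comparison with Gaussian P-values

For a uniformly random subset $S$ of $\{1,\dots,N\}$,

$$p(x)=(1-U)\Pr\Big\{\sum_{n\in S}x_n<0\Big\}+U\Pr\Big\{\sum_{n\in S}x_n\le0\Big\}.$$

In particular, $p$ is nonincreasing in each observation.

Scale the data so that $\sigma=1$. Write $x_n=a_nw_n+\delta$ and $X(v)=N^{-1/2}\sum a_nv_n$. Taking $S=\{n:V_n\ne w_n\}$ shows that

$$p(x)\le\Pr\big\{X(V)-X(w)\ge\mu\,(1-\langle V,w\rangle/N)\big\}.\tag{S7}$$

The same probability with a strict inequality is a lower bound for $p(x)$.

**Proof of Theorem 1.** The claim is trivial if $\delta=0$ or $Z=-\infty$. Otherwise let $y=(Z+\mu)/(1+\delta)$. If $y\le Z$, monotonicity gives $p(x)\le\bar\Phi(Z)\le\bar\Phi(y)$. If $y\le0$, the claim holds with $C\ge2$.

Suppose then that $y>\max(Z,0)$. When $\langle V,w\rangle\le y\sqrt N$, we have

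$$\mu(1-\langle V,w\rangle/N)\ge\mu-\delta y=y-Z.$$

Eq. S7 therefore gives

$$p(x)\le\Pr\{X(V)\ge X(w)+y-Z\}+\Pr\{\langle V,w\rangle/\sqrt N>y\}.$$

Since $\Pr\{X(V)>X(w)\}\le p(\xi)=\bar\Phi(Z)$, Eq. 3 bounds the first term by $C_0\bar\Phi(y)$. Applied from the starting level zero, it gives the same bound for the second term. ∎

**Proof of the Corollary.** Let $p_i^G=\bar\Phi(Z_i+\mu_i)$ and $\omega=(1+\delta)^{-2}$. The function $-x^{-2}\ln\bar\Phi(x)$ decreases for $x>0$, because $xR(x)$ increases. So Eq. 1 implies $p_i\le2C(p_i^G)^\omega$, where the factor 2 covers the case $Z_i+\mu_i\le0$.

Let $Q_i$ be the $u$th smallest P-value among the tests other than $i$, and define $Q_i^G$ likewise. Then $Q_i\le2C(Q_i^G)^\omega$. A null test $i$ enters the top $u$ with probability $EQ_i$. With $k_0$ null tests, Jensen's inequality gives

$$\mathrm{EFDR}=\frac1u\sum_{i\text{ null}}EQ_i\le2C\,(k_0/u)^{1-\omega}\,\mathrm{EFDR}_G^{\,\omega}.$$

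As $1-\omega\le2\delta$, this proves Eq. 2. The last assertion follows from $x^\omega\le k^{2\delta}(x+1/k)$. ∎

### S3. Limiting behavior with a decreasing rate of genuine signals

Under the assumptions of Theorem 2, $m\asymp\sqrt{N^{-1}\ln k}$ and $\Delta\asymp\mu\sqrt{\ln k}$. Thus $\Delta\to\infty$, $\Delta=o(\ln k)$ and $\delta=o(m)$. Passing to subsequences, we may assume $m\to m_0\in[0,1)$. Fix $0<\eta<\min(\varepsilon,1)$.

**Proof of Theorem 2(a).** Let $\alpha=1/(k\Delta)$. With probability at least $1-1/\Delta$, every null P-value exceeds $\alpha$. We show that each genuine test satisfies, uniformly over its noise,

$$\Pr(p\le\alpha)\ge\alpha\,e^{(1-\eta-o(1))\Delta}.\tag{S8}$$

The number of genuine P-values at most $\alpha$ is then a sum of independent indicators with mean at least $u\,e^{(\varepsilon-\eta-o(1))\Delta}$. By Chebyshev's inequality it is at least $u$ with probability tending to one, which proves (a). By monotonicity, it suffices to treat $\delta_i=\delta$.

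*Case $m_0=0$.* Let $z=z_{\alpha/C}\sim\sqrt{2\ln k}$. Then $\delta z=o(\mu)$, $\mu=o(z)$ and $\mu z\sim\Delta$. Theorem 1 gives

$$\Pr(p\le\alpha)\ge\bar\Phi(z+\delta z-\mu)\ge(\alpha/C)\,e^{(1-o(1))\mu z},$$

which implies Eq. S8.

*Case $m_0>0$.* Here $\Delta\asymp N\delta$ is at least of order $\sqrt N$ and is $o(N)$. Normalize $\sum a_n^2=N$. We may assume that all $a_n>0$. Indeed, changing each $a_n$ by at most $\delta/N$ and reducing the effect to $(1-1/N)\delta$ can only increase the P-value.

Let $T(v)=\sum a_nv_n$, and define $\psi$, $I$ and $\Pr_\lambda$ for $T$ as in Section S1. With $m_n=\tanh(\lambda a_n)$, we have $I(\lambda)=\sum r(m_n)$, which increases from 0 to $N\ln2$. Choose $\lambda<\lambda'$ so that

$$I(\lambda)=\ln(1/\alpha)-(1-\eta)\Delta,\qquad I(\lambda')=\ln(1/\alpha)+1.$$

Then $I(\lambda)/N\to r(m_0)$.

The function $t\mapsto r(\tanh\sqrt t)$ has derivative $\frac12\operatorname{sech}^2\sqrt t$ and is concave. The function $t\mapsto r(\sqrt t)$ has derivative $\operatorname{artanh}(\sqrt t)/(2\sqrt t)$ and is convex. Two applications of Jensen's inequality give

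$$\lambda\ge\operatorname{artanh}m_0-o(1),\qquad\sum m_n^2\le N(m_0^2+o(1)).$$

Since $I'(b)=b\psi''(b)$, the first bound implies

$$\psi'(\lambda')-\psi'(\lambda)\le\frac{(1-\eta)\Delta+1}{\lambda}\le(1-\eta+o(1))\,N\delta(1-m_0^2).\tag{S9}$$

Put $\kappa=\eta(1-m_0^2)/4$. Let $\mathcal G$ be the set of sign vectors $w$ with

$$\lambda|T(w)-\psi'(\lambda)|\le N^{2/5}\qquad\text{and}\qquad\sum m_nw_n\le\sum m_n^2+\kappa N.$$

Under $\Pr_\lambda$, the sum $\lambda T$ has variance $v^2=O(N)$ and total third absolute central moment $O(N)$, because $b^2\operatorname{sech}^2b$ and $b^3\operatorname{sech}^2b$ are bounded. If $v^2\le N^{4/5}/2$, the first condition has probability at least $1/2$ by Chebyshev's inequality. Otherwise, by Berry–Esseen, its probability is at least $\{cN^{2/5}-O(N^{1/5})\}/v$ for an absolute $c>0$. The second condition fails with probability at most $e^{-\kappa^2N/2}$.

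Hence $\Pr_\lambda(\mathcal G)\ge1/N$ for large $N$, and

$$\Pr(\mathcal G)\ge N^{-1}e^{-I(\lambda)-N^{2/5}}=\alpha\,e^{(1-\eta-o(1))\Delta}.$$

It remains to show that $p\le\alpha$ for $w\in\mathcal G$. Eq. S7 counts the values of $V$ with

$$T(V)-T(w)\ge\delta(N-\langle V,w\rangle).$$

First consider those with $\langle V,w\rangle\le\sum m_nw_n+\kappa N$. By Eq. S9, they satisfy

$$T(V)\ge\psi'(\lambda)+(1-\eta/2-o(1))\,N\delta(1-m_0^2)\ge\psi'(\lambda').$$

By Chernoff's bound, their probability is at most $e^{-I(\lambda')}=\alpha/e$.

The remaining values have $T(V)\ge T(w)$, and Hoeffding's inequality bounds their $\Pr_\lambda$-probability by $e^{-\kappa^2N/2}$. Their probability under fair signs is therefore at most

$$e^{-I(\lambda)+N^{2/5}-\kappa^2N/2}=o(\alpha).$$

So $p\le\alpha$ on $\mathcal G$, which proves Eq. S8. ∎

**Proof of Theorem 2(b).** Now let $\alpha=\Delta/k$ and $T(v)=\sum v_n$. On the lattice of values of $T$, the function $\Lambda(x)=-\ln\Pr(T\ge x)$ is convex, because the binomial distribution is log-concave. The standard binomial estimate gives $\Lambda(Ny)\sim Nr(y)$ when $y>0$, $Ny^2\to\infty$ and $y$ is bounded away from one.

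Let $t$ be the largest lattice point with $\Pr(T\ge t)\ge2\alpha$. Then $t\sim Nm$. For small fixed $c>0$, convexity bounds the slopes of $\Lambda$ to the left of $t+2$ by the slope of the chord from $t+2$ to $(1+c)t$. Since $r'=\operatorname{artanh}$, letting $c\to0$ shows that these slopes are at most $(1+o(1))\operatorname{artanh}m$.

Let $t'$ be the largest lattice point not exceeding $t-(1+\eta)N\delta(1-m^2)$, so that $t'\sim Nm$. Suppose $T(w)=t'$. Given $T(V)=x\ge t$, the overlap $\langle V,w\rangle$ has mean $xt'/N$ and variance at most $2N$, by the hypergeometric formulas. With conditional probability at least $3/4$, we therefore have

$$\delta(N-\langle V,w\rangle)\le(1+o(1))\,N\delta(1-m^2)<T(V)-T(w).$$

The lower bound following Eq. S7 gives $p\ge\frac34\cdot2\alpha>\alpha$. By monotonicity, the same holds whenever $T(w)\le t'$. Thus a genuine test has

$$\Pr(p\le\alpha)\le\Pr(T\ge t'+2)\le\Pr(T\ge t+2)\,e^{(1+\eta+o(1))\Delta}\le2\alpha\,e^{(1+\eta+o(1))\Delta}.$$

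The expected number of genuine P-values at most $\alpha$ tends to zero. The number of null P-values at most $\alpha$ is binomial with mean $(1-h)\Delta\to\infty$. ∎

**Proof of Eq. 5.** We condition on the magnitudes $|x_n|$, as in Lehmann and Stein [18]. Under the alternative, the signs are then independent and positive with probabilities $\pi_n\ge1/2$. Their density relative to fair signs is at most $\prod2\pi_n$, whose expectation is $\{2\Phi(\delta)\}^N$. So $\Pr(p\le\alpha)\le\alpha\{2\Phi(\delta)\}^N$ for every $\alpha$.

Test $i$ thus enters the top $u$ with probability $EQ_i$ if it is null, and with probability at most $\{2\Phi(\delta)\}^NEQ_i$ if it is genuine. Summing over $i$ gives the first inequality. The second follows from $2\Phi(\delta)\le1+\delta\sqrt{2/\pi}$. ∎

### S4. Arbitrary dependence among tests

Let $p_j^0(w)$ and $p_j^\mu(w)$ be the P-values of test $j$ at noncentralities $0$ and $\mu$ when the signs equal $w$. Let $X_j$ be its standardized sum, and put $\alpha(w)=\min_jp_j^0(w)$. Call $j$ a *rival* at $w$ if $p_j^\mu(w)<\alpha(w)$. A genuine rival outranks every null test.

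We find many rivals by perturbing the signs and recording the new top hit. Chatterjee [19] used such perturbations to find near-maxima of Gaussian fields.

Fix $0<\eta<\min(\varepsilon,1)/6$. The estimates below may depend on $\eta$, but they are uniform in the matrix $(a_{in})$. For $L\le\ell\le2\ln k$, put

$$\Delta_\ell=\mu\sqrt{2\ell}-\mu^2/2,\qquad \rho=1-\frac{(1-4\eta)\mu}{\sqrt{2\ell}},\qquad G=(1-\rho^2)\ell.$$

Then $\Delta_\ell\asymp\mu\sqrt\ell$ and $G\ge(1-4\eta)\Delta_\ell$. Say that $w$ lies in *band* $\ell$ if $e^{-(1+\eta)\ell}<\alpha(w)\le e^{-\ell}$.

**Step 1: a criterion for rivals.** Let $w$ lie in band $\ell$, and suppose that some $w'$ satisfies

$$p_j^0(w')\le\alpha(w),\qquad X_j(w)\ge\rho X_j(w')-\eta\mu.\tag{S10}$$

Put $t=\min\{X_j(w'),\sqrt{2(1+\eta)\ell}\}$. Then $\Pr(X_j\ge t)\le\alpha(w)$, either by the first condition or by Hoeffding's inequality. The second condition gives $X_j(w)\ge t-(1-2\eta)\mu$.

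We split Eq. S7 according to whether $\langle V,w\rangle\le\eta N$ and apply Eq. 3. With $z=z_{\alpha(w)}$,

$$p_j^\mu(w)\le\Pr(X_j\ge t+\eta\mu)+e^{-\eta^2N/2}\le C_0e^{-\eta\mu z}\alpha(w)+e^{-\eta^2N/2}.$$

Since $\mu z\to\infty$ and $\ell=o(N)$, this is eventually less than $\alpha(w)$. So $j$ is a rival at $w$.

**Step 2: perturbation spreads the top hit over many tests.** Let $W,W'$ be $\rho$-correlated. Let $A_j$ be the set of $w'$ such that $\alpha(w')\le e^{-\ell}$ and $j$ is the first index attaining the minimum. These sets are disjoint, and $\Pr(A_j)\le e^{-\ell}$ because $p_j^0$ is a valid P-value. Put $f_j(w)=\Pr(W'\in A_j\mid W=w)$.

Let $\mathcal B$ be the event that, for some $j$, we have $W'\in A_j$ and either

$$f_j(W)>e^{-(1-\eta)G}\qquad\text{or}\qquad X_j(W)<\rho X_j(W')-\eta\mu.$$

By Eq. S1 with $\tau=\eta$, the first possibility contributes at most

$$e^{\eta(1-\eta)G}Ef_j^{1+\eta}\le\Pr(A_j)\exp\Big\{\eta G\Big(1-\eta-\frac1{1+\eta}\Big)\Big\}\le\Pr(A_j)\,e^{-\eta^3G/2}.$$

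By Chebyshev's inequality given $W'$, the second contributes at most $\Pr(A_j)(1-\rho^2)/(\eta\mu)^2$. Summing over $j$ gives $\Pr(\mathcal B)=O(1/\Delta_\ell)$.

Let $b=\Delta_\ell^{-1/2}$. By Markov's inequality, $\Pr(\mathcal B\mid W)\le b$ outside an event of probability $O(b)$.

**Step 3: the perturbed minimum is small often enough.** Let $\pi(W)=\Pr\{\alpha(W')\le\alpha(W)\mid W\}$. Following the construction of Besag and Clifford [20], realize $W$ and $W'$ as conditionally independent $\sqrt\rho$-correlated copies of a third vector $W''$.

Given $W''$, the two copies are identically distributed. Hence $\Pi=\Pr\{\alpha(W')\le\alpha(W)\mid W,W''\}$ satisfies $\Pr(\Pi\le x)\le x$. Since $\pi(W)=E(\Pi\mid W)$, Markov's inequality gives

$$\Pr\{\pi(W)\le2b\}\le2\Pr(\Pi\le4b)\le8b.$$

**Step 4: counting rivals.** By Steps 2 and 3, outside a set of probability $O(b)$, every $w$ in band $\ell$ satisfies

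$$\Pr\{\alpha(W')\le\alpha(w),\ \mathcal B^c\mid W=w\}\ge b.$$

On the displayed event, $W'\in A_j$ for an index $j$ that satisfies Eq. S10 and has $f_j(w)\le e^{-(1-\eta)G}$. Each such index is a rival and accounts for at most $e^{-(1-\eta)G}$ of the conditional probability. The number of rivals is therefore eventually at least

$$b\,e^{(1-\eta)G}\ge e^{(1-6\eta)\Delta_\ell}\ge e^{(1-6\eta)\Delta_L}.$$

Apply this bound to the bands $\ell=L(1+\eta)^i\le2\ln k$, $i=0,1,\dots$. They cover the event $k^{-2}<\alpha(W)\le e^{-L}$. Its probability tends to one by the hypothesis, which forces $k\to\infty$, and by Bonferroni's inequality. The exceptional probabilities decrease geometrically in $i$, and their sum is $O(\Delta_L^{-1/2})\to0$.

Thus, with probability tending to one, there are at least $e^{(1-6\eta)\Delta_L}$ rivals. Given such a value of $W$, the number of genuine rivals is binomial, and by Eq. 6 its mean is at least $u\,e^{(\varepsilon-6\eta)\Delta_L}$. It is at least $u$ with probability tending to one, which proves Theorem 3. ∎
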